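# A Short Proof of the Coding Delay Bound for Chunked Codes over Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidarzadeh and Banihashemi bounded the coding delay of a chunked code with $k$ message vectors and $q$ disjoint chunks over a line network of $L$ links, with Bernoulli losses and deterministic regular or Poisson transmissions. Their bound fails with probability at most $\epsilon$, applies when $\delta=qL\log(kL/\epsilon)/k$ tends to zero, and has a relative overhead of order $\delta^{1/3}$. We give a short, self-contained proof of this theorem. One weighted sum of exponentials of the rank deficiencies of the nodes contracts in expectation at every step, and Markov's inequality completes the argument. Under the same hypothesis, the relative overhead improves to $O(\delta^{1/2})$. The same sum also bounds the average coding delay, and the delay of precoded chunked codes with sufficiently large constant-size chunks.

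## I. Introduction

A chunked code (CC) [1] splits a message into blocks, called *chunks*, and applies random linear network coding within each block. Small chunks make coding cheap, but the sink must wait for the slowest of many chunks. The basic question is how far the resulting delay exceeds $k/p$, where $k$ is the message size and $p$ is the capacity. This excess is the *overhead*.

For line networks with arbitrary deterministic traffic, the question was studied in [1], [2]. For random losses and a single chunk (a *dense code*), two identical links were treated in [6]. Lines with a unique worst link were treated in [7], in the limit of large field size.

Heidarzadeh and Banihashemi [3] obtained bounds for binary CC over lines of any length with Bernoulli losses. Their main theorem, restated below as Theorem 2, bounds the coding delay in the capacity-achieving regime. Its proof, developed in [4] and given in detail in [5], is the only earlier one we know. It divides time into intervals and applies a Chernoff bound to every link in every interval. A double induction over links and intervals then counts packets with independent uniform encoding vectors, using rank estimates for random block lower-triangular matrices. A further rank estimate is needed at the sink.

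The proof given here needs no division of time, no concentration bound for the traffic, and no estimate for the rank of a random matrix. Its only algebraic input is that a random linear combination of vectors is uniform on their span. The contributions are as follows.

- We prove the main theorem of [3] under its original hypothesis, with an explicit and asymptotically smaller overhead. The whole proof consists of Lemmas 1 and 2, a choice of two parameters (Theorem 1), and a comparison of formulas (Theorem 2).
- We deduce from the same argument the bounds of [3] on the coding delay with unequal success parameters, on the average coding delay with arbitrary parameters, and on the coding delay with precoding. The other average-delay statements of [3] are not recovered as stated. Section V discusses them and gives a counterexample to one.

Several ingredients have precedents. Following the rank differences between neighboring nodes is standard; see [7]. We work with $z^d-1$, where $d$ is the rank deficiency of a node. For $z=2$, this counts the nonzero vectors orthogonal to all the node's packets, which are the objects of Haeupler's projection analysis [8]. Also for $z=2$, our drift computation corresponds to the first-moment equation for the particle system $q$-TASEP [9]. Exponential drift arguments are classical [10]. The step that reaches capacity is to keep the relation as an inequality for all $1<z\le2$, and to take $z$ close to $1$.

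## II. Network Model and Problem Setup

### A. Transmission and Loss Model

We use the model of [3]. The nodes are $v_0,\dots,v_L$, and link $i$ leads from $v_{i-1}$ to $v_i$. The source $v_0$ holds $k$ message vectors over $\mathbb F_2$, all of which must reach the sink $v_L$.

Under *deterministic regular* transmissions, every link carries one packet at each time $t=1,2,\dots$. Under *Poisson* transmissions, link $i$ carries packets at the points of a Poisson process of rate $\lambda_i\in(0,1]$. A packet on link $i$ arrives at once with probability $p_i\in(0,1]$, and is otherwise lost. All losses and transmission processes are independent. We put $p=\min_i p_i$ in the regular case and $p=\min_i\lambda_ip_i$ in the Poisson case.

### B. Problem Setup

The message is divided into $q$ disjoint chunks of size $\alpha=k/q$. For each transmission, the sender picks a uniformly random chunk. It then combines the packets it holds for that chunk, with uniformly random binary coefficients. An empty combination is zero. All these choices are independent of one another and of the traffic, and together they form the *code*. Our proofs apply whether or not a packet can be used at the instant it arrives.

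Each packet carries its *global encoding vector* in $\mathbb F_2^\alpha$, which expresses it in terms of the message vectors of its chunk. A chunk is *decodable* once the vectors received for it by the sink span $\mathbb F_2^\alpha$. The *coding delay* $D$ is the first time at which the sink can recover the message. The *average coding delay* is $\bar D=\mathbb E[D\mid\text{code}]$.

Throughout, $0<\epsilon<1$. Asymptotic statements refer to $k\to\infty$, and the other parameters may vary with $k$. The base of $\log$ may be read as either $2$ or $e$.

## III. Deterministic Regular Transmissions and Bernoulli Losses

### A. The Dense Code on One Chunk

Fix a chunk. Let $V_i(t)$ be the span of the global encoding vectors that $v_i$ holds for this chunk at time $t$, with $V_0(t)=\mathbb F_2^\alpha$. The *deficiency* of $v_i$ is $d_i(t)=\alpha-\dim V_i(t)$. Every packet at $v_i$ is a combination of packets at $v_{i-1}$. Hence $V_i(t)\subseteq V_{i-1}(t)$, and
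$$0=d_0(t)\le d_1(t)\le\dots\le d_L(t).$$

Choose two parameters $z$ and $s$, and define $\theta$ and $b$, by
$$1<z\le2,\qquad 0<s\le\theta:=1-\frac1z,\qquad b:=\theta(1-s)\frac pq. \tag{1}$$

**Lemma 1.** *Condition on the history up to time $t$, and write $d_j=d_j(t)$. At time $t+1$, the deficiency of $v_i$, $1\le i\le L$, drops by one with probability at least*
$$\frac pq\left(1-z^{\,d_{i-1}-d_i}\right),$$
*and otherwise stays the same. This remains true if we also condition on the events on links $1,\dots,i-1$ at time $t+1$.*

*Proof.* It suffices to use the finer conditioning. With probability $p_i/q\ge p/q$, link $i$ delivers a packet of our chunk. The vector of this packet is uniform on the span held by the sender, which contains $V_{i-1}(t)$. It therefore lies in $V_i(t)$ with probability at most
$$\frac{|V_i(t)|}{|V_{i-1}(t)|}=2^{\,d_{i-1}-d_i}\le z^{\,d_{i-1}-d_i}.$$
The inequality holds because $z\le2$ and the exponent is not positive. ∎

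**Lemma 2.** *For every integer $t\ge0$, the chunk is undecodable at time $t$ with probability at most*
$$B(t):=s^{-L}z^{\alpha}e^{-bt}.$$

*Proof.* Consider the potential
$$\Phi(t)=\sum_{i=1}^L s^i\left(z^{d_i(t)}-1\right).$$
When $d_i$ drops by one, $z^{d_i}$ drops by $\theta z^{d_i}$. By Lemma 1, the expected decrease of $\Phi$ in the next step, given the history, is at least
$$\frac{\theta p}{q}\sum_{i=1}^L s^i\left(z^{d_i}-z^{d_{i-1}}\right)\ \ge\ \frac{\theta p}{q}\bigl(\Phi(t)-s\Phi(t)\bigr)=b\,\Phi(t). \tag{2}$$
Here we used $\sum_{i=1}^L s^i(z^{d_{i-1}}-1)\le s\Phi(t)$, which holds because $d_0=0$. It follows that
$$\mathbb E\,\Phi(t)\le(1-b)^t\,\Phi(0)\le e^{-bt}z^\alpha\frac{s}{1-s}.$$
If the chunk is undecodable, then $d_L(t)\ge1$, and so
$$\Phi(t)\ge s^L(z-1)=s^L\frac{\theta}{1-\theta}\ge s^L\frac{s}{1-s}.$$
Markov's inequality gives the result. ∎

### B. CC: Capacity-Achieving

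It remains to choose $z$ and $s$ and to sum over the chunks.

**Theorem 1.** *Let $\Lambda=L\ln(\alpha+1)+\ln(q/\epsilon)$, and suppose that $\alpha\ge2\Lambda$. For arbitrary success parameters $\{p_i\}$, the coding delay of a CC with $q$ chunks exceeds $\lceil N\rceil$ with probability at most $\epsilon$, where*
$$N=\frac1p\left(1+\frac1\alpha\right)\left(k+\sqrt{2kq\Lambda}+q\Lambda\right).$$

*Proof.* Put $x=\sqrt{2\Lambda/\alpha}$, $z=1+x$ and $s=1/(\alpha+1)$. Since $1\le2\Lambda\le\alpha$, we have $1/\alpha\le x\le1$, so (1) holds. In this notation,
$$N=\frac kp\left(1+\frac1\alpha\right)\left(1+x+\frac{x^2}{2}\right). \tag{3}$$
Because $(z-z^{-1})/2=\sinh(\ln z)\ge\ln z$, we get
$$bN=\frac{\alpha x}{1+x}\left(1+x+\frac{x^2}2\right)=\alpha\,\frac{z-z^{-1}}2+\frac{\alpha x^2}{2}\ \ge\ \alpha\ln z+\Lambda .$$
Also $qs^{-L}=\epsilon e^{\Lambda}$. Lemma 2 and a union bound now give, for every integer $t\ge0$,
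$$\Pr\{D>t\}\le qB(t)\le\epsilon\,e^{-b(t-N)}. \tag{4}$$
Take $t=\lceil N\rceil$. ∎

The main theorem of [3], which is the first theorem of its Section III-B, follows.

**Theorem 2** (Heidarzadeh and Banihashemi). *Suppose that $q=o\bigl(k/(L\log(kL/\epsilon))\bigr)$, and let $w\sim\bigl(kL^2/(q\log(kL/\epsilon))\bigr)^{1/3}$. For arbitrary success parameters $\{p_i\}$, the coding delay of a CC with $q$ chunks exceeds*
$$\frac1p\left(k+(1+o(1))\left(\frac{kL}{w}+\sqrt{kwq\log\frac{wqL}{\epsilon}}+wq\log\frac{wqL}{\epsilon}\right)\right) \tag{5}$$
*with probability at most $\epsilon$.*

*Proof.* The hypothesis says that
$$\delta:=\frac{qL}{k}\log\frac{kL}{\epsilon}\to0 .$$
Since $\Lambda\le L\ln(2k/\epsilon)$, we have $x^2\le(2+o(1))\delta$. Thus Theorem 1 applies for large $k$. Using $1/\alpha\le x^2$ and $kx\ge\sqrt k$ in (3), we obtain
$$\lceil N\rceil=\frac kp\bigl(1+(1+o(1))x\bigr)\le\frac kp\left(1+(\sqrt2+o(1))\,\delta^{1/2}\right). \tag{6}$$
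On the other hand, $w\sim L\delta^{-1/3}$, so $kL/w\sim k\delta^{1/3}$. The other terms in (5) are positive, and $\delta^{1/2}=o(\delta^{1/3})$. Hence (5) is larger than $\lceil N\rceil$ for large $k$. ∎

This completes the proof of the main theorem. We turn to its variants.

For unequal parameters, let $\gamma_e=\min_{1<i\le L}|p_i-p_{i-1}|$. In this case [3] assumes $\delta=o(\gamma_e^3)$, takes $w\sim\gamma_eL\delta^{-1/3}$, and omits the last term of (5). That statement also follows from (6), since $kL/w\sim k\delta^{1/3}/\gamma_e$ and $\gamma_e\le1$.

For the average coding delay, we sum the tail bound.

**Lemma 3.** *Let $n\ge0$ be an integer. If $\Pr\{D>t\}\le\epsilon e^{-b(t-n)}$ for all integers $t\ge n$, then $\Pr\{\bar D>n+1+1/b\}\le\epsilon$.*

*Proof.* We have $\bar D\le n+\mathbb E[(D-n)^+\mid\text{code}]$. The last term is nonnegative, and its mean is
$$\sum_{t\ge n}\Pr\{D>t\}\le\frac{\epsilon}{1-e^{-b}}\le\epsilon\left(1+\frac1b\right).$$
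Apply Markov's inequality. ∎

**Theorem 3.** *Suppose that $\delta\to0$. For arbitrary success parameters, the average coding delay exceeds $\frac kp\bigl(1+(\sqrt2+o(1))\delta^{1/2}\bigr)$ with probability at most $\epsilon$. In particular, as stated in [3], it exceeds*
$$\frac1p\left(k+(1+o(1))\left(\frac{kL}{w}+wq\log\frac{wqL}{\epsilon}\right)\right),\qquad w\sim\left(\frac{kL}{q\log(kL/\epsilon)}\right)^{1/2},$$
*with probability at most $\epsilon$.*

*Proof.* By (4), Lemma 3 applies with $n=\lceil N\rceil$. Since $\Lambda\ge\ln k$,
$$\frac1b\le\frac{4q}{px}=\frac{2kx}{p\Lambda}=o\!\left(\frac{kx}{p}\right).$$
The first claim now follows from (6).

For the second, put $M=kL/\epsilon$. Both $kL/w$ and $wq\log M$ are asymptotic to $k\delta^{1/2}$. Moreover $wqL/\epsilon\ge(1-o(1))\sqrt{M/\log M}$, so $\log(wqL/\epsilon)\ge(\tfrac12-o(1))\log M$. The two overhead terms therefore sum to at least $(\tfrac32-o(1))k\delta^{1/2}$, and $\tfrac32>\sqrt2$. ∎

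### C. CC with Precoding: Capacity-Approaching with a Gap

With chunks of constant size, one decodes most of the chunks and leaves the rest to an erasure code. We then need to control the number of undecodable chunks. For this we multiply their potentials.

**Lemma 4.** *For every set $S$ of chunks and every integer $t\ge0$, the probability that all chunks in $S$ are undecodable at time $t$ is at most $B(t)^{|S|}$.*

*Proof.* Let $\Phi_\omega$ be the potential of chunk $\omega$, and condition on the history up to time $t$. Let $X_{i\omega}$ be the decrease of the $i$th summand of $\Phi_\omega$ at time $t+1$. Let $m_{i\omega}=(\theta p/q)s^i(z^{d_i}-z^{d_{i-1}})$, computed for chunk $\omega$ at time $t$. Both numbers lie between $0$ and the $i$th summand of $\Phi_\omega(t)$. For $0\le j\le L$, put
$$P_j=\prod_{\omega\in S}\Bigl(\Phi_\omega(t)-\sum_{i\le j}X_{i\omega}-\sum_{i>j}m_{i\omega}\Bigr).$$

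Fix $j\ge1$, and condition also on links $1,\dots,j-1$ at time $t+1$. Then $P_j=\prod_\omega(a_\omega-X_{j\omega})$, where the numbers $a_\omega\ge m_{j\omega}$ are fixed. Link $j$ carries one packet, so at most one $X_{j\omega}$ is nonzero. By Lemma 1, $X_{j\omega}$ has mean at least $m_{j\omega}$. The conditional mean of $P_j$ is thus at most
$$\prod_\omega a_\omega-\sum_\omega m_{j\omega}\prod_{\omega'\ne\omega}a_{\omega'}\ \le\ \prod_\omega(a_\omega-m_{j\omega})=P_{j-1}.$$
Here we used $1-\sum u_\omega\le\prod(1-u_\omega)$ for $u_\omega\in[0,1]$.

Now $P_L=\prod_\omega\Phi_\omega(t+1)$, while $P_0\le(1-b)^{|S|}\prod_\omega\Phi_\omega(t)$ by (2). So the product of the potentials contracts in expectation by the factor $(1-b)^{|S|}$ at every step. Markov's inequality finishes the proof as in Lemma 2. ∎

Fix $0<\gamma_a,\gamma_b,\gamma_c<1$. As in [3], assume a precode that maps the message to
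$$k'=\bigl(1+(1+\gamma_a)\gamma_b+O(\gamma_b^2)\bigr)k\ \ge k$$
intermediate packets, and that corrects a fraction $(1+\gamma_a)\gamma_b$ of erasures. The intermediate packets are sent by a CC with $q=k'/\alpha$ chunks.

**Theorem 4.** *Suppose that*
$$\frac{25L}{\gamma_c^2}\ln\frac{8}{\gamma_b\gamma_c}\ \le\ \alpha\ \le\ \frac{\gamma_a^2\gamma_b\,k}{3\ln(1/\epsilon)} .$$
*For arbitrary success parameters, the coding delay of the precoded CC exceeds $(1+\gamma_c)k'/p$ with probability at most $\epsilon$. The same holds for its average coding delay.*

*Proof.* Take $s=\theta=\gamma_c/5$ and $n=\lceil(1+4\theta)k'/p\rceil$. Then
$$bn\ge\alpha\theta(1-\theta)(1+4\theta)\ge\alpha(\theta+2\theta^2),\qquad \ln z=-\ln(1-\theta)\le\theta+\theta^2 .$$
Hence $B(n)\le\theta^{-L}e^{-\alpha\theta^2}\le\gamma_b$.

Fix an integer $t\ge n$, and put $\rho=e^{-b(t-n)}$ and $\mu=\gamma_bq$. Let $F$ be the number of undecodable chunks at time $t$. We expand over subsets, as in the Chernoff bound of Panconesi and Srinivasan [11]. By Lemma 4,
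$$\mathbb E\bigl[(1+\gamma_a)^F-1\bigr]\le\sum_{S\ne\emptyset}(\gamma_a\gamma_b\rho)^{|S|}\le\rho\,(e^{\gamma_a\mu}-1).$$
Since $(1+\gamma_a)\ln(1+\gamma_a)\ge\gamma_a+\gamma_a^2/3$, Markov's inequality gives
$$\Pr\{D>t\}\le\Pr\{F>(1+\gamma_a)\mu\}\le\rho\,\frac{e^{\gamma_a\mu}-1}{e^{\gamma_a\mu+\gamma_a^2\mu/3}-1}\le\rho\,e^{-\gamma_a^2\mu/3}\le\rho\,\epsilon .$$

By this bound and Lemma 3, both claims follow if $n+1+1/b\le(1+5\theta)k'/p$. Put $y=\theta k'/p$. As $\alpha\theta^2\ge2$, we have $y\ge\theta\alpha\ge10$ and $1/b=y/(\alpha\theta^2(1-\theta))\le5y/8$. Thus $2+1/b\le y$, which is what we need. ∎

The two theorems of [3] on the coding delay with precoding, for arbitrary and for unequal parameters, both assume
$$\alpha=\Omega\!\left(\frac{L}{\gamma_c^3}\log\frac{L}{\gamma_b\gamma_c}\right),\qquad \frac{\alpha^2}{\gamma_a^2\gamma_b^2}=o\!\left(\frac{k}{\log(1/\epsilon)}\right),$$
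together with one further lower bound on $\alpha$. With a sufficiently large constant in the $\Omega$, these conditions imply those of Theorem 4 for large $k$. An absolute constant suffices whenever $L/(\gamma_b\gamma_c)\ge2$, and in particular whenever $L\ge2$.

## IV. Poisson Transmissions and Bernoulli Losses

Here $p=\min_i\lambda_ip_i$. The deficiencies of all the chunks form a finite continuous-time Markov chain. For a given chunk, $d_i$ drops by one at rate
$$\frac{\lambda_ip_i}{q}\left(1-2^{\,d_{i-1}-d_i}\right)\ge\frac pq\left(1-z^{\,d_{i-1}-d_i}\right).$$
If $\mathcal A$ is the generator of the chain, the computation in (2) reads $\mathcal A\Phi_\omega\le-b\Phi_\omega$.

Each jump changes only one chunk, so $\Psi=\prod_{\omega\in S}\Phi_\omega$ satisfies $\mathcal A\Psi\le-b|S|\Psi$. Hence $\mathbb E\Psi(t)\le e^{-b|S|t}\Psi(0)$, and Lemmas 2 and 4 follow as before. Applying the remaining arguments to $\lceil D\rceil$ proves Theorems 1–4 for Poisson transmissions.

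## V. Discussion

Table I compares the bounds for stand-alone CC.

**Table I.** Upper bounds on the overhead divided by $k/p$, with failure probability at most $\epsilon$.

| Quantity | Success parameters | Regime | Bound in [3] | This paper |
|---|---|---|---|---|
| Overhead | Arbitrary | $\delta\to0$ | $\Theta(\delta^{1/3})$ | $(\sqrt2+o(1))\delta^{1/2}$ |
| Overhead | Unequal | $\delta=o(\gamma_e^3)$ | $\Theta(\delta^{1/3}/\gamma_e)$ | $(\sqrt2+o(1))\delta^{1/2}$ |
| Average overhead | Arbitrary | $\delta\to0$ | $\Theta(\delta^{1/2})$ | $(\sqrt2+o(1))\delta^{1/2}$ |

The two parameters of the potential have separate roles. The weights $s^i$ replace the induction over links: a node that is waiting for its predecessor is paid for by the more heavily weighted progress upstream. The base $z$ replaces both the concentration bound and the rank estimates. With $z=2$, Lemma 2 says nothing before time $(2\ln2)k/p$. In general the leading constant is $(\ln z)/(1-1/z)$, which tends to $1$ as $z\to1$. A larger field only strengthens Lemma 1, so Theorems 1–4 hold over every finite field.

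Three statements of [3] on the average coding delay of CC are not recovered as stated. Two concern precoding, and allow the chunk size to scale as $1/\gamma_c$, up to a logarithm. Theorem 4 gives their conclusion with $1/\gamma_c^2$, and we do not claim the better dependence.

The third concerns stand-alone CC with unequal parameters. It asserts an average overhead of
$$O\!\left(\frac{qLf(k)}{\gamma_e\,p}\log\frac{kL}{\epsilon}\right),$$
where $f$ may tend to infinity arbitrarily slowly. We do not address the case $q=1$. For $q=2$ the statement is false. With $\epsilon$ fixed and $f(k)=\log k$, it would give $\bar D\le2k+O(\log^2k)$ with probability at least $1-\epsilon$ in the following example.

**Proposition 1.** *Consider regular transmissions with $L=q=2$, $p_1=1$ and $p_2=1/2$. There is a constant $c>0$ such that, for all large even $k$, every realization of the code has $\bar D\ge2k+c\sqrt k$.*

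*Proof.* Fix the code, and assume $\bar D<\infty$. In the first $2k$ transmissions on link $2$, one chunk is chosen at most $k$ times and the other at least $k$ times. Their numbers of successful packets are independent binomial variables. By the central limit theorem, with probability at least a constant $c_0>0$, the first number is below $k/2$ and the second is at least $k/2+\sqrt k$.

Let $R$ be the number of packets received by the sink up to time $D$. Always $R\ge k$. On the event above we have $D>2k$, and hence $R\ge k+\sqrt k$. Since $D$ is a stopping time for the losses, Wald's identity gives
$$\bar D/2=\mathbb E[R\mid\text{code}]\ge k+c_0\sqrt k .$$
Take $c=2c_0$. ∎
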